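# SCALARISATION OF INFIMA AND EFFICIENT POINTS BEYOND POLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

We characterise the infima and efficient solutions of a $C$-convexlike vector optimisation problem by nets of positive linear weights, for every closed pointed convex cone $C$ in a locally convex space. In a separable Banach space, sequences of continuous weights (not required to lie in the dual cone) suffice for all such problems if and only if no infinite dimensional closed subspace meets $C$ in exactly a half-line. In finite dimension, for semialgebraic $C$, the weights can be taken strictly positive and polynomial in one parameter. We find the exact worst-case degree for all polyhedral cones and all symmetric cones.

## 1. Introduction

In convex vector optimisation, minimising one positive linear weight is in general too weak a test for efficiency, and minimising one strictly positive weight is too strong a test. An exact characterisation needs something more.

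Let $Y$ be a real Hausdorff locally convex space, ordered by a closed pointed convex cone $C\neq\{0\}$. Given a nonempty set $E$ and a $C$-convexlike map $F:E\to Y$, we study the problem

$$(P)\qquad \inf\ F(x),\quad x\in E.$$

Extending a result of Zlobec [15], Boissard [2, Theorem 4] characterised the infima of $(P)$ when $C$ is polyhedral with nonempty interior. Her test fixes the values of some of the functionals defining $C$ and minimises a convex combination of the others. A pointed polyhedral cone exists only when $\dim Y<\infty$, since its defining functionals have no common nonzero zero. Thus both curved cones and infinite dimensional outcome spaces lie outside her theorem.

Other exact characterisations are lexicographic. They are due to Martínez-Legaz [12] in finite dimension and, through step-affine functions, to Gorokhovik [7] in general vector spaces. The functionals involved need not be positive, and in the second case they need not be continuous. The closest result with positive weights is that of Che, Kim, Kojima and Ryan [4], for closed convex sets and $C=\mathbb R^n_+$. They characterise efficiency by a finite list of nonnegative weights, and also by one positive hyperreal weight. The first form does not survive curvature. For the cone $\{y_1y_3\ge y_2^2,\ y_1,y_3\ge0\}$ and the lexicographic order of $\mathbb R^3$, the second level must be $\alpha y_1+\beta y_2$ with $\beta>0$, which is never a positive functional.

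We use a varying weight, under which a candidate point is eventually at least as good as each competitor. We then determine how simple this weight can be.

1. For every $C$, a net of positive continuous weights characterises the infima (Theorem 1). This contains the separation part of Boissard's theorem.
2. In a Banach space, continuous lexicographic scalarisation works for all problems if and only if no infinite dimensional closed subspace meets $C$ in exactly a half-line. In a separable Banach space the same condition decides whether sequences of continuous weights suffice (Theorem 3).
3. If $\dim Y=n$ and $C$ is semialgebraic, a strictly positive weight polynomial in one parameter suffices. The worst-case degree is $n-1$ for polyhedral cones (Theorem 4). Theorem 5 gives it for every symmetric cone. For example, it is $2^{r-2}r(r-1)$ for the order of real symmetric $r\times r$ matrices.

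The first result follows from a short separation argument. The classification in the second and the exact degrees in the third are the main contributions.

Section 2 gives the definitions. Section 3 treats nets and a multiplier rule, Section 4 sequences, and Section 5 polynomial weights. Section 6 states the consequences for efficient points.

## 2. Definitions and properties

Let $Y^*$ be the topological dual of $Y$, and put

$$C^*=\{\lambda\in Y^*:\lambda c\ge0\ \ \forall c\in C\},\qquad C^\#=\{\lambda\in Y^*:\lambda c>0\ \ \forall c\in C\setminus\{0\}\}.$$

That $F$ is $C$-convexlike means that $F(E)+C$ is convex. This is assumed throughout.

**Definition 1** ([5], [2]). For $B\subset Y$, let $\operatorname{Min}B$ be the set of $y\in B$ such that $(y-C)\cap B=\{y\}$, and let

$$cl_+B=\{\omega\in Y:\ \omega+(C\setminus\{0\})\subset B+(C\setminus\{0\})\}.$$

An *infimum* of $(P)$ is a point of $\operatorname{Min}(cl_+F(E))$. A point $x^*\in E$ is *efficient* if $F(x^*)\in\operatorname{Min}F(E)$.

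Write $A(\omega)$ for the convex cone generated by $(F(E)-\omega)\cup C$.

**Proposition 1.** *For $\omega\in cl_+F(E)$ the following are equivalent:*

1. *$\omega$ is an infimum;*
2. *no $x\in E$ satisfies $\omega-F(x)\in C\setminus\{0\}$;*
3. *$A(\omega)\cap-C=\{0\}$.*

*In particular, $x^*$ is efficient if and only if $F(x^*)$ is an infimum.*

Proof: The equivalence of 1 and 2 is [2, Theorem 1], and we recall the argument. We have $F(E)\subset cl_+F(E)$, so 1 implies 2. If $\omega-\omega_1\in C\setminus\{0\}$ with $\omega_1\in cl_+F(E)$, then $\omega\in F(E)+(C\setminus\{0\})$, so 2 implies 1.

Clearly 3 implies 2. By convexlikeness, an element of $A(\omega)$ either lies in $C$ or has the form $s(F(x)-\omega)+c$ with $s>0$ and $c\in C$. If such an expression equals $-c'\in-C$, then 2 gives $c+c'=0$, so $c'=0$. As $C$ is pointed, 3 follows. ∎

**Definition 2.** A net $(\lambda_\alpha)$ in $Y^*$ is *scalarising at $\omega$* if

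$$\text{for each }c\in C\setminus\{0\},\quad \lambda_\alpha c>0\ \text{ eventually},\tag{1}$$

$$\text{for each }x\in E,\quad \lambda_\alpha(F(x)-\omega)\ge0\ \text{ eventually}.\tag{2}$$

**Definition 3.** Let $(f_i)$ be a well ordered family in $Y^*$. A vector $y$ is *lex-positive* if some $f_iy$ is nonzero and the first such number is positive. It is *lex-nonnegative* if it is lex-positive or all $f_iy$ vanish. The family is a *lexicographic scalarisation at $\omega$* if every $c\in C\setminus\{0\}$ is lex-positive and every $F(x)-\omega$ is lex-nonnegative.

**Proposition 2.** *If $\omega\in cl_+F(E)$ has a scalarising net or a lexicographic scalarisation, then $\omega$ is an infimum.*

Proof: In either case $F(x)-\omega=-c$ with $c\in C\setminus\{0\}$ is impossible. Apply Proposition 1. ∎

The next statement is a variant of Klee's separation theorem for cones [9].

**Proposition 3.** *Let $Q\subset Y$ be a finitely generated convex cone with $Q\cap-C=\{0\}$, and let $\lambda_0\in C^*$. Then some $\lambda\in\lambda_0+C^*$ is nonnegative on $Q$.*

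Proof: Let $W=\operatorname{span}Q$, and consider the convex cone

$$D=\{\lambda|_W-\psi:\ \lambda\in C^*,\ \psi\in W^*,\ \psi\ge0\text{ on }Q\}.$$

If $D\ne W^*$, some $w\in W\setminus\{0\}$ is nonnegative on $D$, because $\dim W<\infty$. Since $C$ and $Q$ are closed, this gives $w\in C$ and $-w\in Q$, a contradiction. Hence $-\lambda_0|_W\in D$, which is the assertion. ∎

We also recall finite dimensional lexicographic separation; see [12].

**Proposition 4.** *Let $A$ be a convex cone in a finite dimensional space $Y$. There are linearly independent $f_1,\dots,f_k\in Y^*$, with common kernel $A\cap-A$, for which every element of $A$ is lex-nonnegative.*

Proof: Start from $V_0=Y$. As long as $V_{i-1}\not\subset A$, choose $f_i$ nonzero on $V_{i-1}$ and nonnegative on $A\cap V_{i-1}$, and put $V_i=V_{i-1}\cap\ker f_i$. The process stops with $V_k\subset A$. Every element of $A$ is then lex-nonnegative, and consequently $V_k=A\cap-A$. ∎

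When $\omega$ is an infimum and $A=A(\omega)$, these functionals form a lexicographic scalarisation at $\omega$, since $C\cap-A=\{0\}$.

## 3. Characterisation of infima

**Theorem 1.** *A point $\omega\in cl_+F(E)$ is an infimum if and only if it has a scalarising net contained in $C^*$. If $C^\#\neq\emptyset$, the net can be taken in $C^\#$. If $\dim Y<\infty$, it can be taken to be a sequence in $C^\#$.*

Proof: Sufficiency is Proposition 2. Let $\omega$ be an infimum. Consider the pairs $\alpha=(T,\lambda_0)$, where $T\subset E$ is finite and $\lambda_0\in C^*$. Direct them by inclusion in $T$ and by the order of $C^*$ in $\lambda_0$. Propositions 1 and 3 give $\lambda_\alpha\in\lambda_0+C^*$ that is nonnegative on $F(T)-\omega$. So (2) holds.

If $c\in C\setminus\{0\}$, then $-c\notin C$, so $\lambda_0c>0$ for some $\lambda_0\in C^*$. This gives (1). If $\lambda^\#\in C^\#$, we may keep only the pairs with $\lambda_0\in\lambda^\#+C^*$.

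Now let $\dim Y=n$, so that $C^\#\ne\emptyset$. Take a lexicographic scalarisation $f_1,\dots,f_k$ from Proposition 4. Complete it to a basis of $Y^*$, with dual basis $(e_i)$. The cone $H$ of vectors that are lex-nonnegative for $f_1,\dots,f_k$ is generated by the countable family

$$\pm e_j\quad(j>k),\qquad e_i,\ \ e_i\pm\nu e_j\quad(i\le k,\ i<j\le n,\ \nu\in\mathbb N).$$

So $H$ is an increasing union of finitely generated cones $Q_\nu$. Since $H\cap-C=\{0\}$, we may apply Proposition 3 to each $Q_\nu$ with $\lambda_0\in C^\#$. This gives the sequence. ∎

Let us compare this with [2]. Suppose that $C=\{y:\phi_iy\ge0,\ i\in I\}$ has nonempty interior, where $I$ is finite and the $\phi_i$ are nonzero. Each element of $C^\#$ is a combination $\sum w_i\phi_i$ with all $w_i>0$. Fix any nonempty $J\subset I$. Divide the weights of Theorem 1 by $\sum_{i\in J}w_i$, and take a cluster point of the coefficients indexed by $J$. We obtain a nonzero $\lambda\in co\{\phi_i:i\in J\}$ such that

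$$\phi_i(F(x)-\omega)\le0\ \ \forall i\notin J\quad\Longrightarrow\quad\lambda(F(x)-\omega)\ge0 .$$

For one particular $J$, and with equalities on the left, this is [2, Theorem 3], the necessity part of Boissard's characterisation.

We turn to constraints. Let $E=\{x\in S:G(x)\le0\}$, where $G:S\to\mathbb R^s$, and suppose that $(F,G)$ is $C\times\mathbb R^s_+$-convexlike on $S$. Then $F$ is $C$-convexlike on $E$. The following rule needs no constraint qualification, and its inequality holds on all of $S$.

**Theorem 2.** *In this setting, $\omega\in cl_+F(E)$ is an infimum if and only if there is a net $(\lambda_\alpha,\mu_\alpha)$ in $C^*\times\mathbb R^s_+$ satisfying (1) and*

$$\text{for each }x\in S,\quad\lambda_\alpha(F(x)-\omega)+\mu_\alpha G(x)\ge0\ \text{ eventually}.\tag{3}$$

Proof: Condition (3) implies (2), which gives sufficiency. Conversely, let $\omega$ be an infimum. For finite $T\subset S$ put

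$$Q=\Big\{\sum_{x\in T}\beta_x(F(x)-\omega):\ \beta\ge0,\ \sum_{x\in T}\beta_xG(x)\le0\Big\}.$$

This cone is finitely generated, and convexlikeness of $(F,G)$ gives $Q\subset A(\omega)$. Given $\lambda_0\in C^*$, take $\lambda$ from Proposition 3. Farkas' lemma gives $\mu\ge0$ with $\lambda(F(x)-\omega)+\mu G(x)\ge0$ on $T$. Direct the pairs $(T,\lambda_0)$ as before. ∎

## 4. Sequences of weights

In this section $Y$ is a Banach space. Consider the condition

**(R)** *There is no infinite dimensional closed subspace $V$ of $Y$ such that $C\cap V$ is a half-line.*

It holds trivially in finite dimension, hence in the setting of [2]. The next proof adapts Mazur's construction of basic sequences [10, Section 1.a].

**Proposition 5.** *If (R) holds, then $C+W$ has nonempty interior for some finite dimensional subspace $W$.*

Proof: Suppose not. Fix $w_1=c\in C\setminus\{0\}$. We construct nonzero vectors $w_k$ such that $W_k=\operatorname{span}\{w_1,\dots,w_k\}$ satisfies $W_k\cap C=\mathbb R_+c$.

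Given $W_k$, choose a finite subset $\Phi_k$ of the unit ball of $Y^*$, containing the earlier sets $\Phi_l$, with two properties:

(a) $\|y\|\le2\max_{\phi\in\Phi_k}|\phi y|$ for all $y\in W_k$;

(b) if $y\in W_k$, $\|y\|\le k$ and $\operatorname{dist}(y,\mathbb Rc)\ge1/k$, then $\phi y<0$ for some $\phi\in\Phi_k\cap C^*$.

Property (b) can be achieved because the vectors in question form a compact set disjoint from $C$.

Let $Z$ be the common kernel of $\Phi_k$, and let $U$ be the closed unit ball of $W_k$. Suppose that $Z\subset(C+W_k)\cup-(C+W_k)$. Then the closed sets $\pm(C+\nu U)$, $\nu\in\mathbb N$, cover $Z$. By Baire's theorem, $C+W_k$ contains a nonempty relatively open subset of $Z$. Adding a finite dimensional complement of $Z$ contradicts our supposition.

So there is $w_{k+1}\in Z$ with $\pm w_{k+1}\notin C+W_k$. For this vector $W_{k+1}\cap C=W_k\cap C$, and the construction continues.

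By (a), $\|y\|\le2\|y+z\|$ whenever $y\in W_k$ and $z\in\operatorname{span}\{w_l:l>k\}$. Hence $(w_k)$ is a Schauder basis of its closed span $V$. Let $y\in V\setminus\mathbb Rc$, with partial sums $y_k\to y$. For large $k$, property (b) applies to $y_k$ and gives $\phi\in\Phi_k\cap C^*$ with $\phi y=\phi y_k<0$. Thus $y\notin C$. We conclude that $C\cap V=\mathbb R_+c$, contrary to (R). ∎

**Theorem 3.** *Let $Y$ be a Banach space.*

1. *If (R) holds, a point $\omega\in cl_+F(E)$ is an infimum if and only if it has a lexicographic scalarisation. If moreover $Y$ is separable, this is equivalent to the existence of a scalarising sequence in $Y^*$.*
2. *If (R) fails, there is a problem with $F$ linear and continuous, and with $E$ convex and $F(E)$ compact, in which some attained infimum has neither a lexicographic scalarisation nor a scalarising sequence.*

Proof of 1: Sufficiency is Proposition 2. Let $\omega$ be an infimum and put $A=A(\omega)$.

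We first show that, if $V$ is a closed subspace with $C\cap V\neq\{0\}$, then some $f\in Y^*$ is nonzero on $V$ and nonnegative on $A\cap V$.

The cone $C\cap V$ satisfies (R) in $V$. So Proposition 5 gives a finite dimensional $W\subset V$ such that $(C\cap V)+W$ has interior in $V$.

Observe that if $A'$ is a convex cone with $A'\cap-C=\{0\}$, and $w$ is any vector, then one of $A'+\mathbb R_+w$ and $A'-\mathbb R_+w$ has the same property. Otherwise

$$-c_1=a_1+s_1w,\qquad -c_2=a_2-s_2w,$$

with $c_i\in C\setminus\{0\}$, $a_i\in A'$ and $s_i>0$. Then $-(s_2c_1+s_1c_2)$ would be a nonzero element of $A'\cap-C$.

Applying this observation finitely many times, we enlarge $A\cap V$ to a convex cone $A'\subset V$ that contains a basis $w_1,\dots,w_l$ of $W$ and satisfies $A'\cap-C=\{0\}$. Put $U=\{\sum s_iw_i:|s_i|\le1\}$. By Baire's theorem, one of the closed sets $(C\cap V)+\nu U$ has interior in $V$. Its translate by $\nu\sum w_i$ lies in $A'$. So $A'$ has interior in $V$, and $A'\ne V$ because $C\cap V\ne\{0\}$. The Hahn–Banach theorem now gives $f$.

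We proceed by transfinite recursion. Put $V_0=Y$ and $V_i=\bigcap_{j<i}\ker f_j$. While $C\cap V_i\neq\{0\}$, let $f_i$ be a functional of norm one given by the preceding step for $V_i$. The $V_i$ decrease strictly, so the recursion stops at an ordinal $\theta$ with $C\cap V_\theta=\{0\}$.

If $a\in A$ and $i$ is the first index with $f_ia\neq0$, then $a\in A\cap V_i$, so $f_ia>0$. Such an index exists for every $a\in C\setminus\{0\}$. Hence $(f_i)_{i<\theta}$ is a lexicographic scalarisation.

If $Y$ is separable, a strictly decreasing well ordered chain of closed sets is countable, so $\theta$ is countable. Write $\{i:i<\theta\}$ as an increasing union of finite sets $I_\nu$. Let $p_\nu(i)$ be the position of $i$ in the ordered set $I_\nu$, and put

$$\lambda_\nu=\sum_{i\in I_\nu}(\nu+1)^{-p_\nu(i)}f_i .$$

Let $y$ be lex-positive, with first nonzero value $f_iy$. Once $i\in I_\nu$ we have

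$$\lambda_\nu y\ge(\nu+1)^{-p_\nu(i)}\big(f_iy-\|y\|/\nu\big),$$

which is positive for large $\nu$. If all $f_iy$ vanish, then $\lambda_\nu y=0$. So $(\lambda_\nu)$ is scalarising.

Proof of 2: Let $V$ be closed and infinite dimensional, with $C\cap V=\mathbb R_+c$ and $c\ne0$. Choose a normalised basic sequence $(w_k)$ in a closed hyperplane of $V$ that does not contain $c$. Let $E$ be the closed unit ball of $\ell^1$, and define

$$F(a)=\sum_{k\ge1}2^{-k}a_k\,(c+w_k/k),\qquad a\in\ell^1 .$$

On $E$ this map is weak\*-to-norm continuous, so $F(E)$ is compact and convex. Also $F(a)\in\mathbb Rc$ only for $a=0$. Hence $0$ is an attained infimum. Note that $c$ lies in the closure of $F(\ell^1)$.

The set $F(E)$ is symmetric. So the members of a lexicographic scalarisation at $0$ would all vanish on $F(E)$, and therefore at $c$. This is impossible.

For a scalarising sequence, symmetry shows that the closed subspaces

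$$\{a\in\ell^1:\lambda_\nu F(a)=0\ \ \forall\nu\ge N\},\qquad N\in\mathbb N,$$

cover $\ell^1$. By Baire's theorem one of them equals $\ell^1$. Then $\lambda_\nu c=0$ for all large $\nu$, contradicting (1). ∎

The sequence in part 1 is not asserted to lie in $C^*$. Part 2 excludes all sequences in $Y^*$, whether positive or not.

Both alternatives occur in infinite dimension. The positive cone of $\ell^p$ fails (R): take the closed span of $e_1$ and the vectors $e_{2k}-e_{2k+1}$. So the nets of Theorem 1 cannot in general be replaced by sequences.

On the other hand, every separable Banach space has a cone with nonempty interior satisfying (R). Take $\phi_0\in Y^*$ of norm one, and a sequence $(\phi_k)_{k\ge1}$ separating points, with $\|\phi_k\|\le2^{-k}$. Put

$$C=\{y:\ |\phi_ky|\le\phi_0y\ \ \forall k\ge1\}.$$

If $c\in C\setminus\{0\}$, then $\phi_0c>0$. Hence $c+z\in C$ for all small $z$ in the common kernel of $\phi_0,\dots,\phi_N$, provided $N$ is large. Every infinite dimensional subspace containing $c$ contains such a $z\ne0$, and $z\notin\mathbb Rc$. This proves (R).

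## 5. Polynomial weights

In this section $Y$ is a Euclidean space of dimension $n$.

**Definition 4.** A *polynomial weight at $\omega$* is a polynomial map $\lambda:\mathbb R\to Y^*$ such that $\lambda(t)\in C^\#$ for $0<t\le1$ and

$$\text{for each }x\in E,\quad\lambda(t)(F(x)-\omega)\ge0\ \text{ for all sufficiently small }t>0 .$$

Let $d(C)$ be the least integer $d$ such that every infimum of every $C$-convexlike problem has a polynomial weight of degree at most $d$. Put $d(C)=\infty$ if there is no such integer.

A polynomial weight gives the scalarising sequence $\lambda(1/\nu)$. So its existence at $\omega\in cl_+F(E)$ implies that $\omega$ is an infimum.

Upper bounds for $d(C)$ will come from error bounds along a chain of faces. This follows the approach of facial reduction [3], as made quantitative by Sturm [14] and Lourenço [11].

Let $D\ne\{0\}$ be a closed convex cone whose nonzero elements are lex-positive for $f_1,\dots,f_k$. Put $D_0=D$ and $D_i=D_{i-1}\cap\ker f_i$. Then $f_i\ge0$ on $D_{i-1}$. Let $\ell$ be the first index with $D_\ell=\{0\}$.

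**Proposition 6.** *Suppose that for each $i<\ell$ there are $\gamma_i\ge1$ and $\kappa>0$ with*

$$\operatorname{dist}(y,D_i)\le\kappa\,(f_iy)^{1/\gamma_i}\qquad(y\in D_{i-1},\ \|y\|\le1).\tag{4}$$

*Let $b_1>\dots>b_k$ be integers such that*

$$b_i-b_\ell\ge\gamma_i\,(b_{i+1}-b_\ell)\qquad(i<\ell).\tag{5}$$

*Choose positive numbers $\beta_k,\dots,\beta_1$ in this order, each large enough in terms of those already chosen. Then*

$$\lambda(t)=\sum_{i=1}^k\beta_i\,t^{\,b_1-b_i}f_i\tag{6}$$

*is positive on $D\setminus\{0\}$ for all $0<t\le1$.*

Proof: We may assume $b_\ell=0$. Put $g_i(t)=\sum_{l\ge i}\beta_lt^{-b_l}f_l$. We show by descending induction on $i\le\ell$ that $g_i(t)y\ge\varepsilon_i\|y\|$ on $D_{i-1}$, with $\varepsilon_i>0$ independent of $t$.

For $i=\ell$, the form $f_\ell$ has a positive minimum on the unit vectors of $D_{\ell-1}$. The later terms are bounded for $0<t\le1$. So it suffices to take $\beta_\ell$ large.

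Let $i<\ell$, and write $\varepsilon=\varepsilon_{i+1}$ and $b=b_{i+1}\ge0$. We have $\|g_{i+1}(t)\|\le Mt^{-b}$ for some constant $M$. For a unit vector $y\in D_{i-1}$ put $\rho=t^{-b}\operatorname{dist}(y,D_i)$. Comparing $y$ with its nearest point in $D_i$ gives

$$g_{i+1}(t)y\ge\varepsilon-(\varepsilon+M)\rho .$$

By (4) and (5), $t^{-b_i}f_iy\ge(\rho/\kappa)^{\gamma_i}$. Therefore

$$g_i(t)y\ge\varepsilon-(\varepsilon+M)\rho+\beta_i(\rho/\kappa)^{\gamma_i}.$$

Since $\gamma_i\ge1$, the right side is at least $\varepsilon/2$ for all $\rho\ge0$ once $\beta_i$ is large. Finally, $\lambda(t)=t^{b_1}g_1(t)$. ∎

The exponents in (6) increase strictly. So $\lambda(t)y\ge0$ for small $t>0$ whenever $y$ is lex-nonnegative. If $f_1,\dots,f_k$ is a lexicographic scalarisation at $\omega$, it follows that (6) is a polynomial weight at $\omega$ as soon as it takes its values in $C^\#$.

Lower bounds will come from the next statement.

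**Proposition 7.** *Let $f_1,\dots,f_n$ be a basis of $Y^*$ for which all nonzero elements of $C$ are lex-positive. Suppose that some nonzero element of $C$ is annihilated by $f_1,\dots,f_{n-1}$. Then there is a compact convex set $B$, with $0\in\operatorname{Min}B$, which has the following property. For $E=B$ and $F$ the identity, every polynomial weight $\lambda(t)=\sum a_i(t)f_i$ at $0$ satisfies*

$$a_i(t)\sim\alpha_it^{o_i}\quad(t\downarrow0),\qquad\alpha_i>0,\qquad o_1<\dots<o_n .$$

Proof: Let $B$ be the convex hull of the union of the compact sets

$$\Big\{y:\ f_1y=\dots=f_{i-1}y=0,\ \ \sum_{l>i}(f_ly)^2\le f_iy\le1\Big\},\qquad1\le i\le n .$$

Every point of $B$ is lex-nonnegative, so $0\in\operatorname{Min}B$. Every lex-nonnegative vector has a positive multiple in $B$.

Let $(e_i)$ be the dual basis. By hypothesis $e_n\in C$, so $a_n(t)>0$ for $0<t\le1$. Testing the vector $e_i+se_{i+1}$ shows that, for each real $s$, we have $a_i(t)+sa_{i+1}(t)\ge0$ for small $t>0$. Descending induction on $i$ gives the result. ∎

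**Theorem 4.** *We always have $d(C)\ge n-1$. Equality holds if $C$ is polyhedral. If $C$ is semialgebraic, then $d(C)<\infty$.*

Proof: Let $c$ generate an extreme ray of $C$. The lineality space of $C+\mathbb Rc$ is $\mathbb Rc$. Proposition 4 for this cone gives $f_1,\dots,f_{n-1}$, to which we add $f_n$ with $f_nc=1$. Proposition 7 then forces $\deg\lambda\ge o_n\ge n-1$.

For the upper bounds, take a lexicographic scalarisation $f_1,\dots,f_k$ with $k\le n$, and apply Proposition 6 to $D=C$.

If $C$ is polyhedral, Hoffman's error bound [8] gives (4) with $\gamma_i=1$. We take $b_i=k-i$.

If $C$ is semialgebraic, we need an exponent in (4) that depends only on $C$. We use the Tarski–Seidenberg theorem and Puiseux expansions [1]. For a linear map $T:Y\to Y$, a form $f\in Y^*$ and $\delta\ge0$, put

$$\varphi(T,f,\delta)=\max\{\operatorname{dist}(y,C\cap\ker T\cap\ker f):\ y\in C\cap\ker T,\ \|y\|\le1,\ |fy|\le\delta\}.$$

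The graph of $\varphi$ is described by sign conditions on finitely many polynomials. Let $\gamma\ge2$ be an integer bounding their degrees.

Fix $T$ and $f$. By compactness, $\varphi\to0$ as $\delta\to0$. So near $0$ either $\varphi=0$ or $\varphi\sim a\delta^\tau$ with $a,\tau>0$. The graph of $\varphi(T,f,\cdot)$ has no interior in the plane. Hence each of its points is a zero of one of the specialised polynomials that is not identically zero. In the second case, two distinct monomials of such a polynomial must have the same order along the graph. This gives $\tau\ge1/\gamma$.

Thus (4) always holds with $\gamma_i=\gamma$. Taking $b_i=\gamma^{k-i}$ gives $d(C)\le\gamma^{n-1}$. ∎

Some hypothesis on $C$ is needed here. Let $C$ be generated by $(0,0,1)$ and the points $(e^{-1/s},s,1)$, $0<s\le1$. Apply Proposition 7 to the forms $y_1,-y_2,y_3$. A polynomial weight would satisfy $a_1e^{-1/s}-a_2s+a_3>0$. Substituting $s=2a_3(t)/a_2(t)$ and letting $t\downarrow0$ gives a contradiction. So $d(C)=\infty$.

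Now let $C$ be a symmetric cone, that is, the cone of squares of a Euclidean Jordan algebra. We use the spectral and Peirce decompositions [6, Chapters III and IV] and the trace inner product. Write $C=C_1\times\dots\times C_q$, with irreducible factors of ranks $r_1\ge\dots\ge r_q$. Put

$$m_j=r_j-1,\qquad m=m_1+\dots+m_q .$$

**Theorem 5.** *For every symmetric cone $C$ of dimension $n$,*

$$d(C)=2^m(n-m-1)-\sum_{j=1}^{q-1}\big(2^{\,m_{j+1}+\dots+m_q}-1\big).\tag{7}$$

*This degree is needed for some problem in which $F(E)$ is compact and convex. In particular, $d(C)=2^{r-1}(n-r)$ for an irreducible symmetric cone of rank $r$.*

The repeated squaring behind the lower bound goes back to Khachiyan's semidefinite program. Pataki and Touzov [13] derive related hierarchies among the variables of semidefinite programs from $2\times2$ minors.

Proof: If $m=0$, the cone is polyhedral and Theorem 4 applies. Let $m\ge1$. The $j$th factor has dimension at least $r_j(r_j+1)/2\ge2m_j+1$, so

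$$n\ge2m+q.\tag{8}$$

*Step 1: the error bound.* We recall the square root estimate of [14, 11], with a proof. Let $D$ be the cone of squares of a Euclidean Jordan algebra with unit $u$, and let $f\ge0$ on $D$. By self-duality, $f$ is represented by some $a\in D$. Let $v$ be the sum of the spectral idempotents of $a$ with positive eigenvalue.

Write $y=y_1+y_{1/2}+y_0$ for the Peirce decomposition of $y\in D$ relative to $v$. Then $y_0\in D\cap\ker f$ and $\|y_1\|\le\kappa'fy$ for a constant $\kappa'$. For $s>0$, the quadratic representation of $s^{1/2}v-s^{-1/2}(u-v)$ maps $y$ to

$$sy_1-y_{1/2}+s^{-1}y_0\in D.$$

This vector has nonnegative inner product with $y$. Optimising in $s$ gives $\|y_{1/2}\|^2\le2\|y_1\|\|y_0\|$. So (4) holds with exponent $\gamma_i=2$.

Moreover, $D\cap\ker f$ is the cone of squares of the Peirce $0$-subalgebra of $v$. Its rank is smaller than that of $D$ unless $f$ vanishes on $D$.

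*Step 2: construction of a weight.* Let $f_1,\dots,f_k$ be a linearly independent lexicographic scalarisation at an infimum. For the factor $D=C_j$, form the chain $(D_i)$ of Proposition 6. Let $\ell(j)$ be its first index with $D_i=\{0\}$, and put

$$I_j=\{i<\ell(j):D_i\ne D_{i-1}\}.$$

By Step 1, $|I_j|\le m_j$. Also (4) holds with $\gamma_i=2$ for $i\in I_j$. For the other $i<\ell(j)$ it holds trivially with $\gamma_i=1$.

Each factor with $\ell(j)>i$ contains a nonzero vector annihilated by $f_1,\dots,f_i$. Vectors from different factors are independent, so there are at most $n-i$ such factors. Ordering the factors by decreasing $\ell(j)$, we obtain a bijection $\sigma:\{1,\dots,q\}\to\{0,\dots,q-1\}$ with $\sigma(j)\le n-\ell(j)$.

Put $b_n=0$. For $i<n$, let $b_i$ be the largest of $b_{i+1}+1$ and the numbers $2b_{i+1}-\sigma(j)$ with $i\in I_j$. Then

$$b_{\ell(j)}\ge n-\ell(j)\ge\sigma(j),$$

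so (5) holds for every factor. We may choose the $\beta_i$ large enough for all $q$ factors simultaneously. Then (6) is positive on each $C_j\setminus\{0\}$, and hence on $C\setminus\{0\}$. It is a polynomial weight of degree at most $b_1$.

*Step 3: the upper bound.* The number $b_1$ is obtained from $0$ by applying $n-1$ maps, each of the form

$$h(b)=b+1\qquad\text{or}\qquad h_j(b)=\max\{b+1,\,2b-\sigma(j)\}.$$

The map $h_j$ occurs at most $m_j$ times. All these maps are increasing, and $h_j\ge h$ and $h_j\circ h\ge h\circ h_j$. So the result does not decrease if we use each $h_j$ exactly $m_j$ times and apply all copies of $h$ first.

After these copies the value is $n-m-1$, which is at least $q$ by (8). From then on $h_j(b)=2b-\sigma(j)$. If $\sigma_1,\dots,\sigma_m$ are the successive labels $\sigma(j)$, we get

$$b_1\le2^m(n-m-1)-\sum_{s=1}^m2^{m-s}\sigma_s .\tag{9}$$

For $1\le p\le q-1$, the number of indices $s$ with $\sigma_s\ge p$ is the sum of $m_j$ over $q-p$ factors. So it is at least $m_{p+1}+\dots+m_q$. Consequently

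$$\sum_{s=1}^m2^{m-s}\sigma_s=\sum_{p=1}^{q-1}\ \sum_{s:\,\sigma_s\ge p}2^{m-s}\ \ge\ \sum_{p=1}^{q-1}\big(2^{\,m_{p+1}+\dots+m_q}-1\big).\tag{10}$$

This proves the upper bound in (7). Equality holds in (10) when $\sigma(j)=j-1$ and $(\sigma_s)$ is nondecreasing.

*Step 4: an extremal problem.* Fix a Jordan frame in each factor, and single out one of its members, $u_j$. List the remaining $m$ idempotents as $g_1,\dots,g_m$, in such a way that the index $j(i)$ of the factor containing $g_i$ is nonincreasing in $i$.

Each factor is simple, so the off-diagonal Peirce space of the pair $g_i,u_{j(i)}$ is nonzero. It contains an element $w_i$ with $w_i^2=g_i+u_{j(i)}$. These three elements span a copy of the algebra of real symmetric $2\times2$ matrices. Hence

$$s^2g_i+sw_i+u_{j(i)}\in C\setminus\{0\}\qquad(s\in\mathbb R).\tag{11}$$

Form a basis of $Y$ from the $g_i$, the $u_j$, and bases of the off-diagonal Peirce spaces that include the $w_i$. Let $\xi_i,\eta_j,\zeta_i$ be the coordinates along $g_i,u_j,w_i$ respectively. Define

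$$f_1=\xi_1,\qquad f_i=\xi_i-\zeta_{i-1}\ \ (2\le i\le m),\qquad f_{m+1}=-\zeta_m,\qquad f_{n+1-j}=\eta_j\ \ (1\le j\le q).$$

Let $f_{m+2},\dots,f_{n-q}$ be the off-diagonal coordinates other than $\zeta_m$. The $f_i$ form a basis of $Y^*$.

For $y\in C$ we have $\xi_iy\ge0$, and $\xi_iy=0$ forces every off-diagonal component involving $g_i$ to vanish. So the first nonzero number among $f_1y,\dots,f_my$, if there is one, is positive. If they all vanish, $y$ is a nonnegative combination of the $u_j$. Thus every nonzero element of $C$ is lex-positive. Also $u_1$ is annihilated by $f_1,\dots,f_{n-1}$. Proposition 7 therefore applies.

*Step 5: the lower bound.* Let $\lambda(t)=\sum a_i(t)f_i$ be a polynomial weight for the problem given by Proposition 7. Fix $i\le m$ and put $\ell=n+1-j(i)$. By (8), $\ell\ge m+2$. Evaluating $\lambda(t)$ on (11) gives

$$a_is^2-(a_{i+1}-a')s+a_\ell>0\qquad(s\in\mathbb R).$$

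Here $a'=0$ if $i=m$. Otherwise $a'$ is one of $a_{m+2},\dots,a_{n-q}$. In both cases $a'=o(a_{i+1})$ as $t\downarrow0$. The discriminant is negative, so $2o_{i+1}\ge o_i+o_\ell$.

In terms of the gaps $\delta_i=o_{i+1}-o_i$, we have shown that

$$\delta_i\ge1\quad(i>m),\qquad\delta_i\ge\delta_{i+1}+\dots+\delta_{n-j(i)}\quad(i\le m).\tag{12}$$

Define $b_i^*=n-i$ for $i>m$, and $b_i^*=2b_{i+1}^*-(j(i)-1)$ for $i\le m$. The gaps $b_i^*-b_{i+1}^*$ satisfy (12) with equality. By descending induction, $\delta_i\ge b_i^*-b_{i+1}^*$ for all $i<n$. Hence

$$\deg\lambda\ge o_n-o_1\ge b_1^*.$$

Finally, $b_1^*$ is the right side of (9) for the nondecreasing labels $\sigma_s=j(m+1-s)-1$. These give equality in (10), so $b_1^*$ is the number in (7). ∎

## 6. Characterisation of efficient points

We now take $\omega=F(x^*)$, which always belongs to $cl_+F(E)$.

**Corollary 1.** *A point $x^*\in E$ is efficient if and only if $F(x^*)$ has a scalarising net in $C^*$. If $Y$ is a separable Banach space, then efficiency is equivalent to the existence of a scalarising sequence in $Y^*$, for all $C$-convexlike problems, exactly when (R) holds.*

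Proof: Combine Proposition 1 with Theorems 1 and 3. ∎

**Corollary 2.** *Let $\dim Y=n$ and let $C$ be semialgebraic. Then $x^*\in E$ is efficient if and only if $F(x^*)$ has a polynomial weight of degree at most $d(C)$. For the following cones, this bound on the degree is as shown and cannot be lowered.*

| Cone | $d(C)$ |
|---|---|
| polyhedral | $n-1$ |
| Lorentz cone, $n\ge3$ | $2(n-2)$ |
| real positive semidefinite $r\times r$ matrices | $2^{r-2}r(r-1)$ |
| complex positive semidefinite $r\times r$ matrices | $2^{r-1}r(r-1)$ |

Proof: Apply Theorems 4 and 5. The infima used for the lower bounds are attained. ∎

**Corollary 3.** *Under the hypotheses of Theorem 2, a point $x^*\in E$ is efficient if and only if there is a net $(\lambda_\alpha,\mu_\alpha)$ in $C^*\times\mathbb R^s_+$ satisfying (1) and (3) with $\omega=F(x^*)$. Every such net satisfies $\mu_\alpha G(x^*)=0$ eventually.*

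Proof: Apply Theorem 2, and put $x=x^*$ in (3). ∎

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[2] N. Boissard, 'Characterisations of efficient sets in vector optimisation', *Bull. Austral. Math. Soc.* **50** (1994).

[3] J.M. Borwein and H. Wolkowicz, 'Regularizing the abstract convex program', *J. Math. Anal. Appl.* **83** (1981), 495–530.

[4] Y.-K. Che, J. Kim, F. Kojima and C.T. Ryan, '"Near" weighted utilitarian characterizations of Pareto optima', *Econometrica* **92** (2024), 141–165.

[5] S. Dolecki and C. Malivert, 'General duality in vector optimization', *Optimization* **27** (1993), 97–119.

[6] J. Faraut and A. Korányi, *Analysis on symmetric cones* (Clarendon Press, Oxford, 1994).

[7] V.V. Gorokhovik, 'Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems', *Proc. Steklov Inst. Math.* **313**, Suppl. 1 (2021).

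[8] A.J. Hoffman, 'On approximate solutions of systems of linear inequalities', *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.

[9] V.L. Klee, 'Separation properties of convex cones', *Proc. Amer. Math. Soc.* **6** (1955), 313–318.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach spaces I* (Springer, Berlin, 1977).

[11] B.F. Lourenço, 'Amenable cones: error bounds without constraint qualifications', *Math. Program.* **186** (2021), 1–48.

[12] J.E. Martínez-Legaz, 'Lexicographical order and duality in multiobjective programming', *European J. Oper. Res.* **33** (1988), 342–348.

[13] G. Pataki and A. Touzov, 'How do exponential size solutions arise in semidefinite programming?', arXiv:2103.00041.

[14] J.F. Sturm, 'Error bounds for linear matrix inequalities', *SIAM J. Optim.* **10** (2000), 1228–1248.

[15] S. Zlobec, 'Two characterizations of Pareto minima in convex multicriteria optimization', *Aplikace Matematiky* **29** (1984), 342–349.
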